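\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Lev}{\mathcal{L}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\cball}{\overline{\mathbb{B}}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\grad}{\operatorname{grad}}
\newcommand{\retr}{\operatorname{Retr}}
\newcommand{\kR}{\kappa_{\mathrm R}}
\newcommand{\kP}{\kappa_{\mathrm P}}
\newcommand{\aR}{\alpha_{\mathrm R}}
\newcommand{\aP}{\alpha_{\mathrm P}}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
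\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\title{On the Convergence of Riemannian Bregman Gradient Methods:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the minimization of a relatively smooth function plus a convex function over an embedded submanifold. He, Li, Jiang, Ma and Zhang proved that their retraction-based and projection-based Riemannian Bregman gradient methods have only stationary limit points and reach an $\epsilon$-approximate stationary point in $\mathcal{O}(1/\epsilon^2)$ iterations. We give a short, self-contained proof of both statements under the original assumptions. For the retraction-based method, relative smoothness is used only along the tangent ray, and the return to the manifold is controlled by a local Lipschitz constant of the objective. The same constant bounds the direction, so one explicit stepsize threshold works on the whole sublevel set. For the projection-based method, the geometry reduces to one identity for nearest points. The proof needs no comparison of Bregman distances, no continuity of the subproblem solution, no set-valued analysis, and no differentiability of the projection onto the manifold.
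\end{abstract}

\section{Introduction}
This paper concerns the problem
\begin{equation}\label{eq.main}
    \min_{x \in \M} \ F(x) = f(x) + g(x),
\end{equation}
posed on an embedded submanifold $\M$ of $\reals^n$, with $f:\reals^n\to\reals$ of class $C^1$, $g:\reals^n\to\reals$ convex, and finite optimal value $F^*$.

Complexity bounds for \eqref{eq.main} usually start from a quadratic upper bound on $f$. Relative smoothness \citep{bauschke2017,lu2018} allows a Bregman distance in place of the quadratic term.

\begin{definition}[Relative smoothness]
Let $h:\reals^n\to\reals$ be convex and differentiable, and put $D_h(y,x) \triangleq h(y)-h(x)-\inner{\nabla h(x)}{y-x}$. For $L>0$, we call $f$ $L$-smooth relative to the reference function $h$ if
\begin{equation}\label{eq.rs}
    f(y) \ \le \ f(x)+\inner{\nabla f(x)}{y-x}+L D_h(y,x) \qquad \text{for all } x,y\in\reals^n .
\end{equation}
\end{definition}

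\citet{he2025} designed two linesearch methods for \eqref{eq.main} under this condition. One returns to $\M$ by a retraction, and the other, for $g\equiv0$, by a projection. Their main result (Theorems 3.1 and 4.1 there) is that, for either method, all limit points are stationary and the iteration complexity is $\mathcal{O}(1/\epsilon^2)$. Our purpose is to prove this result more simply.

\subsection{A motivating example}\label{section.example}
The iterates stay in a compact set, so one might hope to bound $D_h(y,x)$ by a multiple of $\|y-x\|^2$ and fall back on the classical analysis. For the retraction-based method this fails, because $h$ is only assumed to be $C^1$ and strongly convex. Let $\M$ be the unit circle, $f(x)=|x_2|^{3/2}$ and $h(x)=f(x)+\frac12\|x\|^2$. Then \eqref{eq.rs} holds with $L=1$. However, for $x=(1,0)$ and $y=(\cos\theta,\sin\theta)$,
\[
    f(y)-f(x)-\inner{\nabla f(x)}{y-x} \ = \ |\sin\theta|^{3/2},
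\]
which is not $\mathcal{O}(\theta^2)$. Thus $f$ need not have a quadratic upper bound, even along a compact manifold. It is always locally Lipschitz, and this is the property we exploit.

\subsection{Related works}
\paragraph{Optimization over Riemannian manifolds.}
The retraction-based method extends ManPG \citep{chen2020}, whose analysis on the Stiefel manifold assumes a Lipschitz gradient. From that analysis we take the decrease of a strongly convex model along a segment and the final telescoping sum. The second-order bound on a retraction follows \citet{boumal2019}. \citet{huang2022} analyze a related method on a compact sublevel set, assuming a quadratic upper bound along the retraction.

Controlling the retraction error by a Lipschitz constant of the whole objective is also an existing idea. It is used for proximal point methods on the sphere by \citet[Proposition 2.1]{chen2021} and \citet[Theorem 3.1]{yu2025}. \citet[Lemma 1]{li2024} record the underlying inequality on compact subsets of a submanifold. These three works use Euclidean proximal terms, and their convergence theorems do not cover \eqref{eq.rs}.

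The smoothness of the projection onto a submanifold is treated by \citet{absil2012}. Second-order inequalities for it on compact submanifolds are given by \citet{deng2023} and \citet{ding2024}. Lemma~\ref{lemma.nearest} is an inequality of this known type, which we prove directly.

\paragraph{Relatively smooth optimization.}
In Euclidean space, \citet{bauschke2017} and \citet{lu2018} analyze Bregman gradient methods by viewing the subproblem as a convex upper model of the objective. \citet{ochs2019} combine convex models, Bregman distances and an Armijo-type linesearch for nonconvex problems. We adopt this model viewpoint. For the two theorems considered here, the only earlier proof we know is that of \citet{he2025}.

\subsection{Main contributions}
In Section~\ref{section.retraction} we prove the theorem for the retraction-based method. \citet{he2025} apply \eqref{eq.rs} at the retracted point, so they must compare the Bregman distances before and after the retraction (their Lemma 3.1). They obtain a stepsize threshold that depends on the iterate and on the direction (Lemma 3.2). To make it uniform, they prove that minimizers over a continuous family of subspaces vary continuously (Lemma 3.3), and then apply Berge's maximum theorem to the constants.

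We apply \eqref{eq.rs} \emph{before} retracting. The step back to $\M$ then involves only a local Lipschitz constant $G$ of $F$. The same constant bounds the direction by $2G/\mu$, where $\mu$ is the strong convexity modulus of the subproblem. As a result, the stepsize restriction needed for descent also keeps the step inside the region where the local constants are valid. The threshold is therefore uniform from the start (Lemma~\ref{lemma.descent retraction}). The comparison lemma, the continuity lemma and Berge's theorem are not needed.

In Section~\ref{section.projection} we prove the theorem for the projection-based method. The original proof uses five further lemmas, beginning with a quoted result on the local uniqueness and smoothness of the projection. We use one identity for nearest points (Lemma~\ref{lemma.nearest}) and one descent estimate (Lemma~\ref{lemma.descent projection}).

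The algorithms, assumptions and conclusions are those of \citet{he2025}, and Theorems~\ref{thm.retraction} and~\ref{thm.projection} carry the same numbers as there. We use only calculus and textbook convexity. The stochastic variants in that paper are separate results and are not discussed here.

\section{Preliminaries}
We write $\ball(x,r)$ and $\cball(x,r)$ for open and closed Euclidean balls, and refer to \citet{boumal2023} for background. Near each of its points, a smooth embedded submanifold $\M$ is the zero set of a smooth \emph{defining map} $\phi$ whose Jacobian $J$ has full row rank. The tangent space is $\T_x\M=\ker J(x)$, and the normal space $\N_x\M$ is its orthogonal complement. The orthogonal projector onto $\T_x\M$ is
\begin{equation}\label{eq.projector}
    P_x \ = \ I-J^\dagger(x)J(x), \qquad J^\dagger \triangleq J^\top(JJ^\top)^{-1}.
\end{equation}
In particular, $P_x$ and the Riemannian gradient $\grad f(x)\triangleq P_x\nabla f(x)$ are continuous in $x\in\M$.

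\begin{definition}[Optimality condition]
We call $x\in\M$ stationary for \eqref{eq.main} if $0\in\grad f(x)+P_x\,\partial g(x)$, where $\partial g$ is the convex subdifferential.
\end{definition}

\begin{definition}[Retraction]
A retraction is a smooth map $\retr$ from the tangent bundle to $\M$ such that, for all $x\in\M$ and $\xi\in\T_x\M$, the curve $s\mapsto\retr(x,s\xi)$ has position $x$ and velocity $\xi$ at $s=0$.
\end{definition}

The following is Assumption 2.1 of \citet{he2025}.

\begin{assumption}\label{assumption}
(i) $\M$ is a complete $C^\infty$ embedded submanifold. (ii) Inequality \eqref{eq.rs} holds for a $C^1$ function $h$ that is strongly convex with modulus $\lambda>0$. (iii) $g$ is Lipschitz with constant $L_g$. (iv) For some $\widetilde x\in\M$, the set $\Lev\triangleq\{x\in\M: F(x)\le F(\widetilde x)\}$ is compact.
\end{assumption}

Put $\mu\triangleq L\lambda$. The set $\Lev_1\triangleq\Lev+\cball(0,1)$ is compact, so we can fix $G>0$ with
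\[
    \|\nabla f(y)\|+L_g \ \le \ G \qquad\text{for all } y\in\Lev_1 .
\]
Then $F$ is $G$-Lipschitz on $\cball(x,1)$ for every $x\in\Lev$. Both methods find their direction by minimizing, over a subspace, the model
\[
    m_x(v) \ \triangleq \ \inner{\grad f(x)}{v}+L D_h(x+v,x)+g(x+v)-g(x).
\]
It is jointly continuous in $(x,v)\in\M\times\reals^n$, is $\mu$-strongly convex in $v$, and satisfies $m_x(0)=0$.

\begin{lemma}\label{lemma.direction}
Under Assumption~\ref{assumption}, let $x\in\Lev$ and let $S\subseteq\reals^n$ be a linear subspace. Then $m_x$ has a unique minimizer $v$ on $S$, and
\[
    m_x(v) \ \le \ -\frac{\mu}{2}\|v\|^2, \qquad \|v\| \ \le \ \frac{2G}{\mu}.
\]
\end{lemma}
\begin{proof}
By strong convexity, the minimizer exists, is unique, and satisfies $m_x(v)+\frac\mu2\|v\|^2\le m_x(0)=0$. Since $D_h\ge0$, we also have $m_x(v)\ge-G\|v\|$. Hence $\frac\mu2\|v\|^2\le G\|v\|$.
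\end{proof}

\section{Retraction-Based Riemannian Bregman Gradient Method}\label{section.retraction}
Algorithm~\ref{alg.retraction} is the first method of \citet{he2025}, with their parameter $\gamma_t$ equal to $L$, as in their theorem. Their subproblem has the objective $\inner{\nabla f(x_t)}{v}+LD_h(x_t+v,x_t)+g(x_t+v)$, which on $\T_{x_t}\M$ differs from $m_{x_t}(v)$ by a constant. Following them, we call $x_t$ an \emph{$\epsilon$-approximate stationary point} if $\|v_t\|\le\epsilon$.

\begin{algorithm}[ht]
\caption{Retraction-based method \citep{he2025}}\label{alg.retraction}
\begin{algorithmic}[1]
\State \textbf{Input:} $x_0\in\M$, $\rho\in(0,1)$
\For{$t=0,1,\ldots$}
\State $v_t=\argmin_{v\in\T_{x_t}\M} m_{x_t}(v)$
\State Let $\alpha_t$ be the first $\alpha$ among $1,\rho,\rho^2,\ldots$ with $F(\retr(x_t,\alpha v_t))\le F(x_t)-\frac{\mu\alpha}{4}\|v_t\|^2$
\State $x_{t+1}=\retr(x_t,\alpha_tv_t)$
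\EndFor
\end{algorithmic}
\end{algorithm}

The triples $(x,e,s)$ with $x\in\Lev$, $e$ a unit vector in $\T_x\M$, and $s\in[0,1]$ form a compact set, on which $\partial_s^2\retr(x,se)$ is continuous and hence bounded. By Taylor's formula, there is $\kR\ge1$ such that
\begin{equation}\label{eq.retraction}
    \|\retr(x,\xi)-x-\xi\| \ \le \ \kR\|\xi\|^2 \qquad\text{for all } x\in\Lev,\ \xi\in\T_x\M,\ \|\xi\|\le1 .
\end{equation}
The next lemma gives a range of stepsizes that pass the linesearch test at every point of $\Lev$.

\begin{lemma}\label{lemma.descent retraction}
Under Assumption~\ref{assumption}, let $x\in\Lev$ and let $v$ minimize $m_x$ on $\T_x\M$. Then
\[
    F(\retr(x,\alpha v)) \ \le \ F(x)-\frac{\mu\alpha}{4}\|v\|^2
    \qquad\text{whenever}\quad 0<\alpha\le\aR\triangleq\min\Big\{1,\frac{\mu}{4G\kR}\Big\}.
\]
\end{lemma}
\begin{proof}
Since $v$ is tangent, $\inner{\nabla f(x)}{v}=\inner{\grad f(x)}{v}$. Using in turn \eqref{eq.rs}, the convexity of $m_x$ with $m_x(0)=0$, and Lemma~\ref{lemma.direction}, we get
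\begin{equation}\label{eq.ray}
    F(x+\alpha v)-F(x) \ \le \ m_x(\alpha v) \ \le \ \alpha\, m_x(v) \ \le \ -\frac{\mu\alpha}{2}\|v\|^2 .
\end{equation}
Lemma~\ref{lemma.direction} also gives $\|\alpha v\|\le1/(2\kR)\le\frac12$. So \eqref{eq.retraction} applies to $\xi=\alpha v$, and its right-hand side is at most $\frac14$. Both $x+\alpha v$ and $\retr(x,\alpha v)$ therefore lie in $\cball(x,1)$, where $F$ is $G$-Lipschitz, and
\begin{equation}\label{eq.return}
    F(\retr(x,\alpha v))-F(x+\alpha v) \ \le \ G\kR\alpha^2\|v\|^2 \ \le \ \frac{\mu\alpha}{4}\|v\|^2 .
\end{equation}
Adding \eqref{eq.ray} and \eqref{eq.return} proves the claim.
\end{proof}

\begin{theorem}\label{thm.retraction}
Under Assumption~\ref{assumption}, Algorithm~\ref{alg.retraction} with $x_0=\widetilde x$ is well defined. Its iterates have a limit point, and every limit point is stationary for \eqref{eq.main}. For each $\epsilon>0$, we have $\|v_t\|\le\epsilon$ for some
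\[
    t \ \le \ \frac{C}{\epsilon^2}, \qquad\text{where}\quad C\triangleq\frac{4(F(x_0)-F^*)}{\rho\,\mu\,\aR}.
\]
\end{theorem}
\begin{proof}
Suppose $x_t\in\Lev$. By Lemma~\ref{lemma.descent retraction}, the linesearch stops, and either $\alpha_t=1$ or the rejected trial $\alpha_t/\rho$ exceeds $\aR$. In both cases $\alpha_t\ge\rho\aR$, so
\[
    F(x_{t+1}) \ \le \ F(x_t)-\frac{\rho\,\mu\,\aR}{4}\|v_t\|^2
\]
and $x_{t+1}\in\Lev$. By induction this holds for all $t$, and summation gives $\sum_{t\ge0}\|v_t\|^2\le C$. Hence $v_t\to0$, and the first $\lfloor C/\epsilon^2\rfloor+1$ directions cannot all have norm greater than $\epsilon$.

As $\Lev$ is compact, limit points exist and belong to $\M$. Let $x_t\to x_*$ along a subsequence, and let $\xi\in\T_{x_*}\M$. Since $P_{x_t}\xi$ is feasible for the subproblem at $x_t$,
\begin{equation}\label{eq.compare}
    m_{x_t}(v_t) \ \le \ m_{x_t}(P_{x_t}\xi).
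\end{equation}
In the limit, this reads $m_{x_*}(0)\le m_{x_*}(\xi)$. Thus $0$ minimizes the finite convex function $m_{x_*}$ on the subspace $\T_{x_*}\M$. Consequently, some element of $\partial m_{x_*}(0)=\grad f(x_*)+\partial g(x_*)$ is orthogonal to that subspace \citep[Theorems 23.8 and 27.4]{rockafellar1970}. Applying $P_{x_*}$ yields $0\in\grad f(x_*)+P_{x_*}\partial g(x_*)$.
\end{proof}

\begin{remark}
The constant $C$ depends on $h$ only through $\mu=L\lambda$. The constant of \citet{he2025} also contains a bound on $\|\nabla h\|$, which comes from their comparison of Bregman distances. That bound changes when a linear function is added to $h$, although the algorithm does not.
\end{remark}

\section{Projection-Based Riemannian Bregman Gradient Method}\label{section.projection}
Now let $g\equiv0$. The second method of \citet{he2025}, again with $\gamma_t=L$, minimizes the model over all of $\reals^n$. It then adds a normal correction and moves to a nearest point of $\M$. Nearest points need not be unique, and we allow any choice. If a trial point has no nearest point, which can happen when $\M$ is not closed, that trial counts as rejected.

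\begin{algorithm}[ht]
\caption{Projection-based method \citep{he2025}}\label{alg.projection}
\begin{algorithmic}[1]
\State \textbf{Input:} $x_0\in\M$, $\rho\in(0,1)$, $\tau\ge0$
\For{$t=0,1,\ldots$}
\State $v_t=\argmin_{v\in\reals^n} m_{x_t}(v)$
\State Pick any $u_t\in\N_{x_t}\M$ with $\|u_t\|\le\tau\|v_t\|$
\State Write $y_t(\alpha)$ for a point of $\M$ nearest to $x_t+\alpha(v_t+u_t)$
\State Let $\alpha_t$ be the first $\alpha$ among $1,\rho,\rho^2,\ldots$ with $F(y_t(\alpha))\le F(x_t)-\frac{\mu\alpha}{4}\|v_t\|^2$
\State $x_{t+1}=y_t(\alpha_t)$
\EndFor
\end{algorithmic}
\end{algorithm}

We first need a counterpart of \eqref{eq.retraction}. It follows from the first-order condition for a nearest point.

\begin{lemma}\label{lemma.nearest}
Under Assumption~\ref{assumption}, there is $\kP\ge1$ with the following property. If $x\in\Lev$, $w\in\reals^n$ and $\|w\|\le1/(2\kP)$, then $x+w$ has a nearest point in $\M$, and every such point $y$ satisfies
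\[
    \|y-x\| \ \le \ 2\|w\|, \qquad \|y-x-P_xw\| \ \le \ \kP\|w\|^2 .
\]
\end{lemma}
\begin{proof}
Fix $z\in\Lev$, a defining map $\phi$ near $z$, and a ball $B=\cball(z,3r)$ in its domain on which $J$ has full row rank. Let $c$ bound $\|J^\dagger\|$ and the Lipschitz constants of the smooth maps $J$ and $J^\dagger J$ on $B$. Take $x\in\M\cap\ball(z,r)$ and $\|w\|\le r$.

Since $x\in\M$, the only candidates for a point nearest to $x+w$ are the $y\in\M$ with $\|y-x-w\|\le\|w\|$. They satisfy $\|y-x\|\le2\|w\|$, so they lie in the compact set $\M\cap B=\phi^{-1}(0)\cap B$. Hence a nearest point exists. Any nearest point $y$ satisfies the first-order condition $P_y(y-x-w)=0$, and with \eqref{eq.projector} this gives
\[
    y-x-P_xw \ = \ (P_x-P_y)(y-x-w)+J^\dagger(x)J(x)(y-x).
\]
The first term has norm at most $c\|y-x\|\|w\|\le2c\|w\|^2$. As $\phi(x)=\phi(y)=0$, Taylor's formula gives $\|J(x)(y-x)\|\le\frac c2\|y-x\|^2$, so the second term has norm at most $2c^2\|w\|^2$.

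Finitely many of the balls $\ball(z,r)$ cover $\Lev$. Take $\kP$ to be the largest value of $\max\{1,\,1/(2r),\,2c+2c^2\}$ among them.
\end{proof}

For this method, \citet{he2025} impose one more condition, their Assumption 4.1.

\begin{assumption}\label{assumption.C2}
The function $h$ is of class $C^2$.
\end{assumption}

Put $H\triangleq\max_{y\in\Lev_1}\|\nabla^2h(y)\|$, so that $D_h(y,x)\le\frac H2\|y-x\|^2$ for $x\in\Lev$ and $y\in\cball(x,1)$.

\begin{lemma}\label{lemma.descent projection}
Under Assumptions~\ref{assumption} and~\ref{assumption.C2} with $g\equiv0$, let $x\in\Lev$, let $v$ minimize $m_x$ on $\reals^n$, and let $u\in\N_x\M$ satisfy $\|u\|\le\tau\|v\|$. If
\[
    0 \ < \ \alpha \ \le \ \aP\triangleq\min\Big\{1,\frac{\mu}{4(1+\tau)^2(G\kP+2LH)}\Big\},
\]
then $x+\alpha(v+u)$ has a nearest point in $\M$, and every such point $y$ satisfies $F(y)\le F(x)-\frac{\mu\alpha}{4}\|v\|^2$.
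\end{lemma}
\begin{proof}
Set $w=\alpha(v+u)$. By Lemma~\ref{lemma.direction}, $\|w\|\le(1+\tau)\alpha\|v\|\le1/(2\kP)$. So Lemma~\ref{lemma.nearest} applies, and $\|y-x\|\le2\|w\|\le1$. Since $u$ is normal and $D_h\ge0$, we have $\inner{\nabla f(x)}{P_xw}=\alpha\inner{\grad f(x)}{v}\le\alpha\,m_x(v)$. Now \eqref{eq.rs} and the two lemmas give
\begin{align*}
    F(y)-F(x) \ &\le \ \inner{\nabla f(x)}{P_xw}+G\|y-x-P_xw\|+\frac{LH}{2}\|y-x\|^2\\
    &\le \ -\frac{\mu\alpha}{2}\|v\|^2+(G\kP+2LH)(1+\tau)^2\alpha^2\|v\|^2
    \ \le \ -\frac{\mu\alpha}{4}\|v\|^2 . \qedhere
\end{align*}
\end{proof}

\begin{theorem}\label{thm.projection}
Under Assumptions~\ref{assumption} and~\ref{assumption.C2} with $g\equiv0$, Algorithm~\ref{alg.projection} with $x_0=\widetilde x$ is well defined. Its iterates have a limit point, and every limit point $x_*$ satisfies $\grad f(x_*)=0$. For each $\epsilon>0$, we have $\|v_t\|\le\epsilon$ for some
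\[
    t \ \le \ \frac{4(F(x_0)-F^*)}{\rho\,\mu\,\aP\,\epsilon^2}.
\]
\end{theorem}
\begin{proof}
The proof of Theorem~\ref{thm.retraction} uses two facts about the trial points and directions: the uniform threshold for the linesearch test, and inequality \eqref{eq.compare}. Lemma~\ref{lemma.descent projection} supplies the first, with $\aP$ in place of $\aR$. The second holds because $v_t$ now minimizes $m_{x_t}$ on all of $\reals^n$. That proof therefore applies unchanged.
\end{proof}

\section{Conclusions}
Both convergence theorems of \citet{he2025} follow from one comparison. A step of size $\alpha$ along the model minimizer $v$ gains at least $\frac{\mu\alpha}{2}\|v\|^2$ in the model, and returning to the manifold costs $\mathcal{O}(\alpha^2\|v\|^2)$. Because $\|v\|\le2G/\mu$, all constants can be fixed in advance on a neighborhood of the sublevel set. This gives stationarity of limit points and the $\mathcal{O}(1/\epsilon^2)$ bound, with explicit constants, without studying how the direction depends on the iterate.

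\end{document}
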